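# A Short Regret Proof for Adaptive-Window Data Placement, With a Corrected Selection Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li et al. state that their multi-cloud placement algorithm, AW-CUCB-DP, has regret $\mathcal O(n\sqrt{T\gamma\ln T})$ when it chooses $n$ of $N$ nodes over $T$ slots with $\gamma$ change-points. We show that this is false as printed: the algorithm has linear regret on a deterministic five-node instance. We then give a short proof of a corrected theorem. We keep their utility, window length and change detector, but compare whole placements instead of ranking nodes, and use a detection threshold of order $\ln T$. For bounded independent latencies, a known bound $\gamma$, fixed utility gaps and large $T$, the regret is $\mathcal O(N\sqrt{T\gamma\ln T})$ for every exploration parameter $\xi\ge1/2$. Some dependence on $N$ is unavoidable. The proof uses only counting and Hoeffding's inequality, with no peeling and no analysis of detection delay. The corrected rule enumerates the feasible placements. Under a gap condition on the nodes, the same proof determines when the original rule attains this rate.**

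***Index Terms*—Change detection, combinatorial multi-armed bandit, data placement, regret analysis, sliding window.**

## I. Introduction

### A. Motivation and Challenges

An erasure-coded write sends chunks to $n$ of $N$ cloud nodes. It waits for the slowest node and pays for all of them. Li et al. [1] treat the choice of nodes as a non-stationary combinatorial bandit. Their algorithm keeps a sliding window for each node, shortens it when a detector raises an alarm, and selects the $n$ nodes with the smallest confidence indices. Their main result [1, Theorem 2] is a regret bound of $\mathcal O(n\sqrt{T\gamma\ln T})$, derived from a bound on the number of sub-optimal decisions [1, Theorem 1].

A proof of such a result meets three difficulties. First, sample sizes are random, and the standard analysis for all $\xi>1/2$ handles them with a self-normalized inequality proved by peeling [2]. Second, the detector makes the windows depend on the data. Third, the utility contains a maximum, so it is not a sum of node scores.

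The third difficulty invalidates the printed theorem. **We therefore cannot prove that theorem as stated. We disprove it, and prove its rate in $T$ and $\gamma$ for a corrected selection rule.**

### B. Our Contributions

Our approach is to count the slots in which the confidence indices are misleading, without reference to how the nodes are selected. All results use the model of Section IV, in which latencies are bounded and independent.

- We show that the published algorithm can have linear regret (Proposition 1). No policy satisfies the count stated in [1, Theorem 1], or a regret bound of the stated form uniformly in $N$ (Proposition 2).
- We bound the number of misleading slots for any selection rule and any detector, in terms of the expected number of alarms (Theorem 1). The proof consists of two counts and one geometric series.
- We deduce regret $\mathcal O(N\sqrt{T\gamma\ln T})$ for the corrected rule, given fixed gaps, a known $\gamma$, a logarithmic threshold and large $T$ (Theorem 2). The detectability assumption of [1] is not needed, and $\xi=1/2$ is allowed. For the original rule, under a gap condition on the nodes, we determine the regret up to an error of the same order.

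Section II discusses earlier work, and Section III presents the five-node instance. Section IV gives the model. Section V states the algorithm and the results, and Section VI concludes. Complete proofs are in the appendices.

## II. Related Work

### A. Sliding Windows and Change Detection

The closest analysis is that of Garivier and Moulines [2, Theorem 7] for single arms and fixed windows. Its constants reappear in [1, Theorem 1]. We have not seen the supplementary material of [1], so our comparison of proofs is with [2]. We borrow from [2] the removal of slots that follow a change, the block count for rarely played arms, and the idea of hiding a good arm in one block for a lower bound.

In place of peeling, we add a small constant to the confidence radius in the analysis, which makes the Hoeffding bounds summable. This device is familiar from stationary bandits [4, Ch. 8].

Liu et al. [5] bound the regret of restarted UCB through false alarms and detection delay, and analyze CUSUM for Bernoulli rewards. Like them, we charge false alarms as extra change-points. Here the window already removes old data, so the delay plays no role.

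### B. Combinatorial Bandits With Non-Linear Rewards

Charging a bad decision to an under-sampled base arm is standard in combinatorial bandits [6]. Chen et al. [7] analyze sliding windows for rewards determined by the means, with the larger radius $\sqrt{3\ln T/(2m)}$ after $m$ samples.

An expected maximum is not determined by the means. In the stationary setting, Chen et al. [8] handle it with confidence bands for distribution functions, and Hu and Ghuge [9] give sharper bounds in a related framework. We instead pair the $j$th observations of the nodes in a placement, as in Hoeffding's treatment of two-sample statistics [3, Sec. 5]. This leaves a single scalar average. Table I summarizes the comparison.

**TABLE I. Comparison of Analyses**

| Analysis | Objective | Forgetting | Main ingredients |
|---|---|---|---|
| [2] | One mean | Fixed window | Self-normalized bound, peeling |
| [5] | One mean | Restarts | False alarms, detection delay |
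| [7] | Function of means | Fixed window | Larger radius, windowed counters |
| [8] | Includes expected maximum | None | Distribution bands, reduction to linear rewards |
| This paper | Expected maximum plus cost | Adaptive window | Hoeffding's inequality, counting |

## III. A Five-Node Study

Suppose that four of five nodes must be chosen, as for a $(4,2)$ code. Nodes 1–4 have latency $1$ and cost $0$. Node 5 has latency $0$ and cost $1/2$. The utility, to be minimized, is the largest latency plus the total cost.

The placement $\{1,2,3,4\}$ has utility $1$, and every other placement has utility $3/2$. Yet node 5 has the best individual score: its latency plus cost is $1/2$, against $1$ for the others.

*Observation 1:* The node with the best individual score may belong to no optimal placement.

*Discussion:* Paying for a fast node gains nothing when the request must wait for a slow one. Better estimates cannot remove this error, so the selection rule has to change. Proposition 1 makes this precise.

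## IV. System Modelling and Problem Formulation

### A. Data Placement Modelling

Let $1\le n<N$, and let $\mathcal A$ be a nonempty family of feasible $n$-subsets of $[N]$. In slot $t\le T$, the policy uses past observations to choose $S_t\in\mathcal A$. It then observes the latency $l_i(t)$ of each $i\in S_t$. We describe writes; for reads, replace $n$ by the number of chunks read.

Latencies are independent across nodes and slots, and lie in a known interval of length $B>0$, called $L^B$ in [1]. The costs $C_i(t)$ are deterministic and known. A slot $s$ is a *change-point* if some node has different latency distributions in slots $s$ and $s+1$. A known integer $\gamma\in[1,T]$ bounds the number of change-points.

### B. Problem Formulation

The expected utility of a nonempty group $G\subseteq[N]$ is
$$u_t(G)=\mathbb E\Big[\max_{i\in G}l_i(t)\Big]+\sum_{i\in G}C_i(t).\tag{1}$$
This is the utility in [1, (16)] with latency weight $\psi_1=1$ and with $\psi_2$ absorbed into the costs. For any other $\psi_1>0$, divide the utility by $\psi_1$ before forming the indices.

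With $u_t^*=\min_{S\in\mathcal A}u_t(S)$, the regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(u_t(S_t)-u_t^*\big).$$
Let $\Delta_{\max}$ and $\Delta_{\min}$ be the largest and the smallest positive value of $u_t(S)-u_t^*$ over $t\le T$ and $S\in\mathcal A$. If there is no positive value, the regret is zero.

## V. Placement Strategy and Its Analysis

### A. Change Detection

Each node runs the Page-Hinkley test with forgetting (FM-PHT) of [1], with parameters $b,\delta>0$. Let $y_1,y_2,\ldots$ be its observations since the last reset, and let $\bar y_q$ be the mean of the first $q$. Starting from $U_0=L_0=0$, the test computes
$$U_q=\tfrac{q-1}{q}U_{q-1}+y_q-\bar y_q-\delta,\qquad L_q=\tfrac{q-1}{q}L_{q-1}+y_q-\bar y_q+\delta.$$
It raises an alarm and resets when $U_q-U_p\ge b$ or $L_p-L_q\ge b$ for some $1\le p<q$. Let $A$ be the total number of alarms over all nodes.

**Lemma 1:** If $b\delta\ge\frac32B^2\ln T$, then $\mathbb E[A]\le N(\gamma+1)$ under any selection rule.

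### B. Online Data Placement

Fix an integer $w\ge2$ and a parameter $\xi>0$. Each node has a restart time $\tau_i$, initially $1$. An alarm sets $\tau_i$ to an estimated change time, no later than the slot of the alarm. At slot $t$, the window of node $i$ consists of the preceding $w_i=\min(w,t-\tau_i)$ slots.

Let $y_{i,1},y_{i,2},\ldots$ be the observations in this window, oldest first. For a group $G$, let $m$ be the smallest number of such observations among its nodes. Its index is
$$\hat u_t(G)=\frac1m\sum_{j=1}^m\max_{i\in G}y_{i,j}+\sum_{i\in G}C_i(t)-B\sqrt{\frac{\xi\ln(\min_{i\in G}w_i)}{m}},\tag{2}$$
or $-\infty$ if $m=0$. For a single node, this is the index of [1, (17), (18)].

After $N$ arbitrary initial decisions, we consider two rules, with ties broken arbitrarily.

- **Ranking rule** (the rule of [1]): choose the $n$ nodes with the smallest $\hat u_t(\{i\})$. For this rule, all $n$-sets are assumed feasible.
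- **Set rule** (the correction): choose $S\in\mathcal A$ with the smallest $\hat u_t(S)$.

The window length prescribed in [1], rounded up, is
$$w=\big\lceil B\sqrt{T\ln T/\gamma}\,\big\rceil.\tag{3}$$

### C. Limits of the Published Bounds

The instances in both propositions satisfy the detectability assumption of [1], since every change shifts a mean by $1$.

**Proposition 1:** Fix $\xi>0$. There are deterministic instances with $N=5$, $n=4$, $B=1$, one change-point and $\Delta_{\min}=\Delta_{\max}=1/2$ on which the ranking rule with window (3) has $R(T)/T\to1/2$. This holds for every choice of $b,\delta>0$.

Thus both conclusions of [1, Theorem 2] fail, namely the rate and the vanishing average regret.

**Proposition 2:** Let $N=n(1+r^2)$ and $T=q^2$, where $r,q$ are positive integers and $r$ divides $q$. For every policy there is a deterministic instance with $B=1$, $\Delta_{\min}=1/2$, $\Delta_{\max}\le1$ and at most two change-points on which the expected number of sub-optimal decisions is at least $\frac12\sqrt{(N-n)T/n}$.

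For $r=1$, this is of order $\sqrt T$, whereas [1, Theorem 1] with window length $T$ asserts $\mathcal O(\ln T)$. For $q=r^2$, the regret is at least $T^{3/4}/4$. Hence no bound $\mathcal O(n\sqrt{T\gamma\ln T})$ holds uniformly in $N$, even for a policy given $\gamma=2$.

### D. Regret Analysis

Fix a family $\mathcal F$ of nonempty groups and numbers $0<2\eta<\Delta$. Call slot $t$ *accurate* if $t>w$ and
$$\begin{aligned}\hat u_t(H)&<u_t(H)+\eta&&\text{for all }H\in\mathcal F,\\ \hat u_t(G)&>u_t(G)+\eta-\Delta&&\text{for all }G\in\mathcal F\text{ with }G\subseteq S_t.\end{aligned}\tag{4}$$
In an accurate slot, such groups satisfy
$$\hat u_t(G)\le\hat u_t(H)\ \Longrightarrow\ u_t(G)<u_t(H)+\Delta.\tag{5}$$

**Theorem 1:** Put $M=4\xi B^2\ln w/(\Delta-2\eta)^2$. For any selection rule and any detector based on past observations, the expected number of slots that are not accurate is at most
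$$w\big(1+\gamma+\mathbb E[A]\big)+N\Big\lceil\frac Tw\Big\rceil(M+1)+\frac{|\mathcal F|B^2T}{\eta^2w^{2\xi}}.\tag{6}$$

The three terms count slots with stale windows, slots with too few samples, and slots with atypical samples.

**Theorem 2:** Let $\xi\ge1/2$, take $w$ from (3), and run FM-PHT with $b\delta\ge\frac32B^2\ln T$. Suppose that
$$N\le w\le T,\qquad\binom Nn\le Nw^{2\xi-1}\ln w.\tag{7}$$
For fixed $N,B,\xi$, these conditions hold for all large $T$. Define
$$K(\Delta)=\Big(8B+\frac4B+\frac{16(2\xi+1)B}{\Delta^2}\Big)N\sqrt{T\gamma\ln T}.$$

(a) The set rule satisfies
$$R(T)\le\Delta_{\max}K(\Delta_{\min}).$$
If $\gamma=\mathcal O(T^\nu)$ with $\nu<1$, the parameters $N,B,\xi$ are fixed, and $\Delta_{\max}$ is bounded, then $R(T)/T\to0$. This limit needs no lower bound on $\Delta_{\min}$.

(b) Suppose that in every slot the $(n+1)$th smallest score $u_t(\{i\})$ exceeds the $n$th smallest by at least $\Delta^\circ>0$. Let $S_t^\circ$ consist of the $n$ nodes with the smallest scores, and put $D=\sum_{t\le T}(u_t(S_t^\circ)-u_t^*)$. Then the ranking rule satisfies
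$$|R(T)-D|\le\Delta_{\max}K(\Delta^\circ).$$

*Remark 1:* For fixed $N,B,\xi,\Delta^\circ$ and bounded $\Delta_{\max}$, part (b) says that the original rule has regret $\mathcal O(\sqrt{T\gamma\ln T})$ exactly when $D$ has that order. In particular, $D=0$ when $n=1$.

*Remark 2:* Avoiding peeling costs nothing in the leading constant. For $\xi>1/2$, take $\eta=\Delta/\ln w$ and let $w\to\infty$, with $\mathcal F,B,\xi,\Delta$ fixed. The last term of (6) is then $o(T/w)$, and $M=(1+o(1))\,4\xi B^2\ln w/\Delta^2$. This is the gap-dependent coefficient in [1] and [2]. A plain union bound without $\eta$ gives $2w^{1-2\xi}$ per group and slot, which is $\mathcal O(1/w)$ only for $\xi\ge1$.

*Remark 3:* The threshold condition is used only through Lemma 1. Theorem 2 therefore also holds for any threshold, and any detector, if each node ignores all alarms after its first $\gamma+1$. We make no claim for a constant threshold without such a cap.

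*Remark 4:* The set rule evaluates up to $\binom Nn$ indices per slot. This is 15 for $N=6$ and $n=4$, but is impractical for large systems.

## VI. Conclusion

The regret theorem of [1] fails because ranking nodes does not minimize maximum latency plus cost. For bounded independent latencies, fixed gaps and a known change budget, its rate in $T$ and $\gamma$ is restored by comparing whole placements and using a logarithmic detection threshold. The proof needs only Hoeffding's inequality and counting. We leave open whether a selection rule running in time polynomial in $N$ and $n$ can give the same guarantee for (1).

## Appendix A: Proof of Theorem 1

The only result we import is Hoeffding's inequality [3]. If $X_j$ are independent, each in an interval of length $B$, and the real numbers $c_j$ are not all zero, then for $x>0$,
$$\mathbb P\Big(\Big|\sum_jc_j(X_j-\mathbb EX_j)\Big|\ge x\Big)\le2\exp\Big(-\frac{2x^2}{B^2\sum_jc_j^2}\Big).\tag{8}$$

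We also use the usual *list representation* [4, Sec. 4.6]. From a fixed slot until the next change-point, give each node an i.i.d. list drawn from its current distribution, independently of the other lists and of the past. Whenever the node is used, reveal the next unread entry. Given the past and the chosen set, the revealed values have the correct product distribution. The law of the run is therefore unchanged.

Write $r_m=B\sqrt{\xi\ln w/m}$ and $W_t=\{t-w,\ldots,t-1\}$. We discard three kinds of slots.

*1) Stale windows.* Discard $t$ if $t\le w$, or if $W_t$ contains a change-point or an alarm. This removes at most $w(1+\gamma+A)$ slots.

*2) Too few samples.* Discard $t>w$ if some $i\in S_t$ was used at most $M$ times in $W_t$. Cut the horizon into $\lceil T/w\rceil$ blocks of length at most $w$. Earlier slots of the same block lie in $W_t$, so only the first $\lfloor M\rfloor+1$ uses of a node in a block can cause a discard. This removes at most $N\lceil T/w\rceil(M+1)$ slots.

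*3) Atypical samples.* Fix $t>w$ with no change-point in $W_t$. When every node of $G$ has at least $m$ observations in $W_t$, let $Z_m(G)$ be the average over $j\le m$ of the largest $j$th observation among these nodes. Discard $t$ if, for some $G\in\mathcal F$ and some such $m\ge1$,
$$\Big|Z_m(G)-\mathbb E\max_{i\in G}l_i(t)\Big|\ge r_m+\eta.$$
Use lists starting at slot $t-w$. They define $Z_m(G)$ for every $m$ as an average of $m$ independent copies of $\max_{i\in G}l_i(t)$. By (8) and $(r_m+\eta)^2\ge r_m^2+\eta^2$, the probability of a discard is at most
$$|\mathcal F|\sum_{m\ge1}2e^{-2m(r_m+\eta)^2/B^2}\le\frac{2|\mathcal F|}{w^{2\xi}}\sum_{m\ge1}e^{-2m\eta^2/B^2}\le\frac{|\mathcal F|B^2}{\eta^2w^{2\xi}}.$$
Summing over $t$ gives the last term of (6).

In any remaining slot, every node has window $W_t$ by step 1. By step 3, each $G\in\mathcal F$ with smallest sample count $m\ge1$ satisfies
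$$u_t(G)-2r_m-\eta<\hat u_t(G)<u_t(G)+\eta.$$
The upper bound also holds for $m=0$. If $G\subseteq S_t$, then $m>M$ by step 2, so $2r_m<\Delta-2\eta$. This gives (4). ∎

## Appendix B: Proof of Lemma 1

A *run* consists of the observations of one node from the start, or from a reset, to its next alarm. The runs of a node occupy disjoint time intervals, so at most $\gamma$ of them straddle a change-point. It remains to show that the expected number of other runs is at most one per node.

Multiplying the recursions by $q$ and summing gives
$$U_q=V_q-\frac{\delta(q+1)}2,\qquad L_q=V_q+\frac{\delta(q+1)}2,\qquad V_q=\sum_{j=1}^q\frac{2j-q-1}{q}\,y_j.\tag{9}$$
An alarm therefore requires, for some $p<q$ and with $d=q-p$,
$$|V_q-V_p|\ge b+\delta d/2.\tag{10}$$

Write $V_q-V_p=\sum_jc_jy_j$. The coefficients sum to zero. For $j\le p$ we have $|c_j|=(2j-1)d/(pq)\le2d/q$, and for $p<j\le q$ we have $|c_j|\le1$. Since $4pd\le q^2$,
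$$\sum_jc_j^2\le\frac{4pd^2}{q^2}+d\le2d.$$
For an i.i.d. list, (8) and $(b+\delta d/2)^2\ge2b\delta d$ now bound the probability of (10) by $2e^{-2b\delta/B^2}\le2T^{-3}$.

Fix a node and a slot $s$, and use lists starting at $s$. If a run begins at $s$ and straddles no change-point, the node's list satisfies (10) for some $p<q\le T$. This has probability at most $\binom T2\cdot2T^{-3}\le1/T$. Summing over $s$ proves the claim. ∎

## Appendix C: Proof of Theorem 2

Since $B\sqrt{\ln T}\le w\le B\sqrt{T\ln T}+1$, the conditions (7) hold for large $T$. Put $\rho=\sqrt{T\gamma\ln T}$. From (3) and (7),
$$w\gamma\le2B\rho,\qquad\frac{T\ln T}{w}\le\frac\rho B,\qquad\Big\lceil\frac Tw\Big\rceil\le\frac{2T}w,\qquad1\le2\ln T.$$
Apply Theorem 1 with $\eta=\Delta/4$ and any $\mathcal F$ of size at most $\binom Nn$. By Lemma 1 and (7), the three terms of (6) are at most
$$8NB\rho,\qquad N\rho\Big(\frac{32\xi B}{\Delta^2}+\frac4B\Big),\qquad\frac{16NB\rho}{\Delta^2}.$$
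Their sum is $K(\Delta)$. Accurate slots have $t>w\ge N$, so the selection rule is in force in them.

(a) Take $\mathcal F=\mathcal A$. In an accurate slot, (5) with $G=S_t$ and an optimal $H$ gives $u_t(S_t)-u_t^*<\Delta$. For $\Delta=\Delta_{\min}$, the decision is therefore optimal, which proves the bound. For arbitrary $\Delta>0$, we obtain
$$R(T)\le\Delta T+\Delta_{\max}K(\Delta).$$
Divide by $T$, let $T\to\infty$, and then let $\Delta\to0$.

(b) Take $\mathcal F$ to be the singletons and $\Delta=\Delta^\circ$. Suppose that $S_t\ne S_t^\circ$ in an accurate slot. Choose $i\in S_t\setminus S_t^\circ$ and $j\in S_t^\circ\setminus S_t$. The rule gives $\hat u_t(\{i\})\le\hat u_t(\{j\})$, so (5) contradicts the gap $\Delta^\circ$. Hence $S_t=S_t^\circ$ in accurate slots. In all other slots, their utilities differ by at most $\Delta_{\max}$. ∎

## Appendix D: Proofs of the Propositions

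*Proof of Proposition 1:* Take the instance of Section III, and lower the latency of node 1 to $0$ in slot $T$ only. This creates one change-point and alters no placement's utility. Before slot $T$, each node's observations are constant, so $V_q=0$ in (9) and no alarm occurs.

Let $t>w$. Every slot uses at least three of nodes 1–4, so one of them has at least $3w/4$ observations in $W_t$. For large $T$, its index is at least
$$1-\sqrt{4\xi\ln w/(3w)}>1/2.$$
The index of node 5 is at most $1/2$, so node 5 is selected. Thus $(T-w)/2\le R(T)\le T/2$, and $w=o(T)$. ∎

*Proof of Proposition 2:* Let all costs be zero and all $n$-sets feasible. In the base instance, nodes $1,\ldots,n-1$ have latency $0$, node $n$ has latency $1/2$, and the other $nr^2$ *slow* nodes have latency $1$. Cut the horizon into $q/r$ blocks of length $h=rq=\sqrt{(N-n)T/n}$. There are $nh$ pairs consisting of a slow node and a block.

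If the policy makes at least $h/2$ sub-optimal decisions in expectation on this instance, we are done. Otherwise, note that an optimal decision uses no slow node, and any decision uses at most $n$. So there is a pair whose node is used in its block with probability less than $1/2$.

Lower that node's latency to $0$ during that block. This creates at most two change-points. The two instances give the same observations until the node is used in the block. With probability greater than $1/2$, it is never used there. All $h$ decisions in the block are then sub-optimal. ∎
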